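\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}

\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem*{crl}{Corollary}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Stability Bound for\\ Feedback Optimization of Linear Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider an exponentially stable linear plant with a constant disturbance, controlled by a gradient flow that is fed with measurements. Menta, Hauswirth, Bolognani, Hug and D\"orfler showed that, below an explicit gain, this loop converges to the set of critical points of the steady-state cost, and that its asymptotically stable equilibria are strict local minimizers. The steady-state cost may be nonconvex but must have compact sublevel sets, and the feedback law must be continuous and uniformly Lipschitz in the plant state. We derive both conclusions, with the same gain bound, from one inequality. It is obtained by squaring the Lipschitz hypothesis and adding the Lyapunov inequality of the plant. The proof needs no parameter optimization, no matrix definiteness test, no invariance principle, and no comparison with the ideal gradient flow.
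\end{abstract}

\section{Introduction}

In this paper, we revisit the question of how fast a gradient controller may act on a stable plant and still steer it to an optimal steady state. Such a controller evaluates the gradient at the measured state and therefore needs no knowledge of the disturbance. This has made feedback optimization attractive for power grids and communication networks; see the survey~\cite{survey}. However, the measured state lags behind the steady state, and at high gain this lag can destabilize the loop.

For linear time-invariant (LTI) plants and possibly nonconvex costs, Menta et al.~\cite[Thm.~1]{menta} gave an explicit bound on the admissible gain. Their proof follows the singular perturbation method~\cite{kokotovic}. It forms a convex combination of the cost and a Lyapunov function of the plant, bounds its derivative by a quadratic form, tests a $2\times2$ matrix for definiteness, and optimizes the combination coefficient. Two further lemmas prepare the use of LaSalle's principle. A separate argument, which goes through the ideal gradient flow, relates asymptotic stability to strict optimality.

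The closest later work is by Hauswirth et al.~\cite{timescale}, who extend the result to nonlinear plants and interpret the bound as a small-gain condition. They keep the same steps and refer to~\cite{menta} for strict optimality. Other analyses need more structure. The exponential bounds for gradient controllers in~\cite{bianchin} use a Polyak--\L{}ojasiewicz inequality. The short argument in~\cite{bianchi}, based on Young's inequality and a max-type Lyapunov function, has hypotheses that force a unique critical point. The operator-theoretic approach in~\cite{carnevale} is applied to convex costs in discrete time.

Our contribution is a shorter proof of the complete theorem of~\cite{menta}, under the assumptions recalled in Section~\ref{sec:problem}. The idea is to square the Lipschitz bound on the difference between the measured and the true gradient. The mixed term of the square is a multiple of the derivative of the cost. The squared measured gradient cancels when the Lyapunov inequality of the plant is added. What remains is the residual of the first-order optimality conditions, and both conclusions follow by integrating it.

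The ingredients are not ours. The function that we differentiate belongs, up to scaling, to the family used in~\cite{menta}. Expanding the squared gradient error, and letting the squared step absorb the growth of that error, is a known device for inexact gradient methods; see \cite[Lem.~2]{page} and its use in~\cite{pagenote}. We observe that, with the lag of the plant as the source of the error, this device yields exactly the bound of~\cite{menta}.

Section~\ref{sec:problem} describes the setting, and Section~\ref{sec:stab} contains the theorem and its entire proof. Section~\ref{sec:examples}, which the proof does not use, gives examples on the role of the hypotheses.

\section{Problem statement}
\label{sec:problem}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $I_n$ for the identity matrix. Gradients are column vectors. A dot denotes the time derivative along the solution under consideration.

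\subsection{Physical System Description}

The plant is
\begin{equation}\label{eq:plant}
  \dot x = Ax + Bu + Qw ,
\end{equation}
with state $x\in\bbR^n$, input $u\in\bbR^p$, and a constant disturbance $w\in\bbR^q$ that is fixed throughout.

\begin{ass}\label{ass:plant}
The matrix $A$ is Hurwitz, and $P=P^T\succ0$ satisfies $A^TP+PA\preceq -I_n$.
\end{ass}

Put $H:=-A^{-1}B$ and $R:=-A^{-1}Q$. Then \eqref{eq:plant} reads $\dot x=A\phi$, where
\[
  \phi(x,u):=x-Hu-Rw
\]
is the deviation from the steady state.

\subsection{Steady-state Optimization Problem}

For a differentiable cost $\Phi:\bbR^n\times\bbR^p\to\bbR$, the task is to
\begin{equation}\label{eq:opt}
  \underset{x,u}{\text{minimize}}\ \ \Phi(x,u)
  \quad\text{subject to}\quad x=Hu+Rw .
\end{equation}
This includes costs that depend on $u$ and an output $y=Cx+Du$. With $\widetilde H^T:=\begin{bmatrix}H^T & I_p\end{bmatrix}$, define the \emph{steady-state cost} and the \emph{measured gradient}
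\[
  V(u):=\Phi(Hu+Rw,u),\qquad
  \psi(x,u):=\widetilde H^T\nabla\Phi(x,u).
\]
The chain rule gives $\nabla V(u)=\psi(Hu+Rw,u)$.

\begin{ass}\label{ass:cost}
The function $V$ has compact sublevel sets. The map $\psi$ is continuous, and for some $\ell>0$ and all $x,x',u$,
\begin{equation}\label{eq:lip}
  \|\psi(x,u)-\psi(x',u)\|\le\ell\|x-x'\| .
\end{equation}
\end{ass}

\begin{remark}
Continuity of $\psi$ is implicit in~\cite{menta}, where LaSalle's principle is invoked for a locally Lipschitz vector field. We state it because differentiability alone does not suffice (Section~\ref{sec:cont}). We need neither Lipschitz continuity in $u$ nor uniqueness of solutions.
\end{remark}

\subsection{Gradient descent flow}

Replacing $\nabla V$ by $\psi$ in the ideal flow $\dot u=-\epsilon\nabla V(u)$, where $\epsilon>0$ is the gain, gives the closed loop
\begin{equation}\label{eq:loop}
  \dot x=A\phi(x,u),\qquad \dot u=-\epsilon\psi(x,u).
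\end{equation}
Its right-hand side is continuous. Hence solutions exist from every initial point, and a maximal solution that is bounded in forward time is defined for all $t\ge0$.

A point is \emph{critical} for~\eqref{eq:opt} if it is feasible and satisfies the Lagrange condition $\nabla_u\Phi=-H^T\nabla_x\Phi$, that is, if $\phi=0$ and $\psi=0$. Since $A$ is invertible, these are exactly the equilibria of~\eqref{eq:loop}. They form the set
\[
  E:=\{(x,u)\mid \phi(x,u)=0,\ \nabla V(u)=0\}.
\]

\section{Stability analysis of the closed loop}
\label{sec:stab}

\begin{thm}[{\cite[Thm.~1]{menta}}]\label{thm:main}
Let Assumptions~\ref{ass:plant} and~\ref{ass:cost} hold, let $\beta:=\|PH\|$, and suppose that
\begin{equation}\label{eq:bound}
  0<\epsilon<\epsilon^\star:=\frac{1}{2\ell\beta}
\end{equation}
(with $\epsilon^\star=\infty$ if $\beta=0$). Then every maximal solution of~\eqref{eq:loop} exists for all $t\ge0$ and converges to the set $E$ of critical points of~\eqref{eq:opt}. Moreover, every asymptotically stable equilibrium of~\eqref{eq:loop} is a strict local minimizer of~\eqref{eq:opt}.
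\end{thm}

If $\Phi$ is convex, then so is $V$, and the zeros of $\nabla V$ are its global minimizers. This gives the corollary stated in~\cite{menta}.

\begin{crl}
If, in addition, $\Phi$ is convex, then every maximal solution of~\eqref{eq:loop} converges to the set of global minimizers of~\eqref{eq:opt}.
\end{crl}

We first prove one inequality and then read off the two claims of Theorem~\ref{thm:main}.

\subsection*{Proof of Theorem~\ref{thm:main}: Descent Inequality}

Set $\theta:=2\epsilon\ell\beta$, so that \eqref{eq:bound} says $\theta<1$, and define
\begin{gather*}
  W:=\phi^TP\phi,\qquad Z:=V+\epsilon\ell^2W,\\
  r:=\|\nabla V\|^2+(1-\theta^2)\ell^2\|\phi\|^2 .
\end{gather*}
The residual $r$ is continuous, nonnegative, and zero exactly on~$E$.

\begin{lem}\label{lem:descent}
Along every solution of~\eqref{eq:loop}, $\dot Z\le-\frac{\epsilon}{2}\,r$.
\end{lem}

\begin{proof}
Taking $x'=Hu+Rw$ in~\eqref{eq:lip} gives $\|\psi-\nabla V\|\le\ell\|\phi\|$. Square this and use $\dot V=-\epsilon\nabla V^T\psi$ to get
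\begin{equation}\label{eq:V}
  \tfrac{2}{\epsilon}\dot V\le \ell^2\|\phi\|^2-\|\nabla V\|^2-\|\psi\|^2 .
\end{equation}
Since $\dot\phi=A\phi+\epsilon H\psi$, Assumption~\ref{ass:plant} and $2ab\le a^2+b^2$ give
\begin{align}
  2\ell^2\dot W
  &=2\ell^2\phi^T(A^TP+PA)\phi+4\epsilon\ell^2\phi^TPH\psi \notag\\
  &\le-2\ell^2\|\phi\|^2+2\theta\ell\|\phi\|\,\|\psi\| \notag\\
  &\le(\theta^2-2)\ell^2\|\phi\|^2+\|\psi\|^2 . \label{eq:W}
\end{align}
The sum of \eqref{eq:V} and \eqref{eq:W} is $\frac{2}{\epsilon}\dot Z\le-r$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}: Convergence to Critical Points}

Let $z=(x,u)$ be a maximal solution with $z(0)=z_0$. By Lemma~\ref{lem:descent}, $V(u(t))\le Z(z(t))\le Z(z_0)$, so $u$ is bounded. Then $x$ is bounded too, being the state of the stable linear system~\eqref{eq:plant} under a bounded input. Hence $z$ is defined for all $t\ge0$, and integrating Lemma~\ref{lem:descent} yields
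\begin{equation}\label{eq:int}
  \frac{\epsilon}{2}\int_0^\infty r(z(t))\,dt
  \le Z(z_0)-\lim_{t\to\infty}Z(z(t))<\infty .
\end{equation}
As $z$ is bounded, so is $\dot z$, and thus $r(z(t))$ is uniformly continuous in $t$. A uniformly continuous, integrable function on $[0,\infty)$ tends to zero (Barbalat's lemma~\cite[Lem.~8.2]{khalil}).\footnote{Indeed, if $f$ has modulus of continuity $\omega$, then $|f(t)|\le\omega(h)+\frac1h\int_t^{t+h}|f|$ for every $h>0$. Let $t\to\infty$ and then $h\to0$.} So $r$ vanishes at every limit point of the bounded solution $z$, which means that $z$ converges to $E$.

\subsection*{Proof of Theorem~\ref{thm:main}: Strict Minimality}

Let $z^\star$ be an asymptotically stable equilibrium. It lies in $E$ and is therefore feasible. Take any feasible $z_0\ne z^\star$ in its region of attraction. A solution from $z_0$ tends to $z^\star$, so it is not constant and cannot consist of equilibria only. The integral in~\eqref{eq:int} is therefore positive, and $Z(z^\star)<Z(z_0)$. But $Z=\Phi$ at feasible points, so $\Phi(z^\star)<\Phi(z_0)$. Since the region of attraction is a neighborhood of $z^\star$, Theorem~\ref{thm:main} follows. \qed

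\section{Examples}
\label{sec:examples}

\subsection{Role of the Gain Bound}

Identify $\bbR^2$ with $\bbC$ and consider the plant $\dot x=(-1+3i)(x-u)$. Here $H=I_2$, and $P=\frac12I_2$ gives $\beta=\frac12$. Let $K\in\bbR^{2\times2}$ represent multiplication by $\kappa\in\bbC\setminus\{0\}$, and let
\[
  \Phi(x,u)=\tfrac14(\|u\|^2-1)^2+u^TK(x-u).
\]
Then $V=\frac14(|u|^2-1)^2$ and $\psi=(|u|^2-1)u+\kappa\phi$. Both assumptions hold, with $\ell=|\kappa|$ and $\epsilon^\star=1/|\kappa|$. For $\epsilon=1$ the closed loop is
\[
  \dot u=(1-|u|^2)u-\kappa\phi,\qquad
  \dot\phi=(-1+3i)\phi-\dot u .
\]

\subsubsection{Convergence}
For $\kappa=1$ we have $\epsilon=\epsilon^\star$, and $u=e^{3it}$, $\phi=-3ie^{3it}$ is a periodic solution that stays away from $E$. Thus \eqref{eq:bound} cannot in general be relaxed to $\epsilon\le\epsilon^\star$. An earlier tightness example is given in~\cite[App.~D]{timescale}.

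\subsubsection{Strict Minimality}
For $\kappa=-2-6i$ we have $\epsilon>\epsilon^\star$. The linearization at $(u,\phi)=0$ is given by the complex matrix
\[
  \begin{bmatrix}1 & 2+6i\\ -1 & -3-3i\end{bmatrix},
\]
whose eigenvalues are $-1-i$ and $-1-2i$. The origin is thus asymptotically stable, although $u=0$ is a strict local \emph{maximizer} of $V$ and repels the ideal gradient flow.

The proof of strict minimality in~\cite{menta} takes for granted that an asymptotically stable equilibrium of~\eqref{eq:loop} is also asymptotically stable for the ideal flow. The example shows that this step requires an argument involving the gain. The proof in Section~\ref{sec:stab} avoids the step, because $Z$ decreases along the closed loop itself and equals $\Phi$ at both ends of the trajectory.

\subsection{Role of Continuity}
\label{sec:cont}

Consider the scalar plant $\dot x=u-x$ and the cost $\Phi(x,u)=V(u)=\int_0^u g(v)\,dv$, where
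\[
  g(u)=\begin{cases}
    u+\frac12, & u\le0,\\
    u^2+\sin^2(1/u), & u>0.
  \end{cases}
\]
Integration by parts gives $\int_0^u\cos(2/v)\,dv=O(u^2)$ as $u\downarrow0$, so $V'=g$ everywhere, including at $0$. The sublevel sets of $V$ are compact, and \eqref{eq:lip} holds for every $\ell>0$, so any gain satisfies~\eqref{eq:bound} for a suitable $\ell$. The only critical point is $x=u=-\frac12$.

Starting from $u=1$, the time needed to reach $u=0$ is
\[
  \frac1\epsilon\int_0^1\frac{du}{g(u)}
  =\frac1\epsilon\int_1^\infty\frac{ds}{1+s^2\sin^2s}=\infty ,
\]
because the last integrand is at least $\frac15$ on each interval $[k\pi,k\pi+\frac{1}{k\pi}]$, $k\ge1$. Hence $u$ stays positive and the solution does not approach $E$. Continuity therefore cannot simply be omitted from Assumption~\ref{ass:cost}.

\section{Conclusions}

For stable LTI plants and costs satisfying Assumption~\ref{ass:cost}, the theorem of~\cite{menta} reduces to adding the two inequalities \eqref{eq:V} and~\eqref{eq:W}. The gain bound is the condition that the coefficient $1-\theta^2$ in their sum be positive. Integrating that sum gives both convergence to the critical set and strict minimality of asymptotically stable equilibria.

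\end{document}
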